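# How Tight Is Entropic Loss in Linear Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Courtade bound the minimax $L_2$ risk of a regression model from below by its entropic risk, a sum of conditional entropy powers. We determine how much this step loses in the Gaussian linear model. For every design and every convex parameter set, the entropic risk is equivalent to a weighted $L_p$ minimax risk for each $p<1$, and the equivalence fails for each $p\ge1$. Against the $L_2$ prediction risk with $n$ observations, the largest loss over convex sets is $n^{1/4}$, up to logarithmic factors. Rotationally invariant designs lose nothing asymptotically: over any star-shaped set, the ratio of the two risks tends to one as they grow. For sparse regression with a Gaussian design, this closes the logarithmic gap left by earlier entropic bounds.

## 1 Introduction

Consider the Gaussian linear model
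$$X=M\theta+Z,\qquad Z\sim\mathcal N(0,I_n),\qquad \theta\in\Theta\subseteq\mathbb R^d, \tag{1}$$
with a fixed design $M\in\mathbb R^{n\times d}$. Other noise levels are covered by rescaling $\Theta$. The goal is to recover $A\theta$, where $A$ is a matrix with rows $a_i$. Taking $A=I_d$ gives *estimation*, and taking $A=M$ gives *prediction*.

Write $N(Y|X)=e^{2h(Y|X)}/(2\pi e)$ for the conditional entropy power, where a law without a density has entropy $-\infty$. We compare two kinds of risk. In both, the supremum is over priors $\mu$ on $\Theta$ for which the terms are defined.

1. **Entropic risk:**
$$H:=\sup_\mu\sum_i N(a_i^\top\theta\,|\,X).$$

2. **$L_p$ risk**, for $p>0$:
$$D_p:=\sup_\mu\sum_i\inf_{u_i}\big(\mathbb E|a_i^\top\theta-u_i(X)|^p\big)^{2/p}.$$

By the minimax theorem, $D_2$ is the usual minimax risk
$$R:=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E\|A\hat\theta-A\theta\|^2 .$$
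For $p<2$, the same theorem and $\ell_{2/p}$ duality identify $D_p$ with the hardest weighted $L_p$ problem:
$$D_p^{p/2}=\sup_{w\ge0,\ \|w\|_{2/(2-p)}=1}\ \inf_{u}\ \sup_{\theta\in\Theta}\ \mathbb E\sum_iw_i|a_i^\top\theta-u_i(X)|^p. \tag{2}$$
Here $u$ may be randomized.

Up to normalization, $H$ is the risk studied by Lee and Courtade [1].

**Lemma 1.** *We have $\inf_{\hat\theta}\sup_\mu\sum_i\exp\big(2h(a_i^\top\theta\,|\,a_i^\top\hat\theta)\big)=2\pi eH$, where $\hat\theta$ ranges over all measurable functions of $X$. Moreover, $H\le R$, and $H\le C_pD_p$ for all $p>0$, with $C_p$ bounded on $[1/2,2]$.*

*Proof.* Data processing gives "$\ge$" in the identity. Equality holds for $\hat\theta=b(X)v$, where $b:\mathbb R^n\to\mathbb R$ is a Borel injection and $v$ is orthogonal to no nonzero $a_i$. The other claims follow from the maximum entropy bound $e^{h(Y)}\le2\Gamma(1+1/p)(pe\,\mathbb E|Y|^p)^{1/p}$, applied to $Y=a_i^\top\theta-u_i(X)$. □

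The inequality $H\le R$ is how [1] turns entropic bounds into $L_2$ bounds. We ask when it can be reversed, and which loss $H$ measures when it cannot.

### 1.1 Contributions

1. We show that over convex sets $H$ is an $L_p$ risk precisely for $p<1$. The proof averages independent draws from a hard prior with Poisson–Dirichlet weights, which converts a moment of the error into differential entropy.

2. We find the smallest entropic prediction risk compatible with given values of $R$ and $n$ over convex sets, up to logarithmic factors. The worst ratio $R/H$ is $n^{1/4+o(1)}$.

3. We show that a random rotation of the design makes $H\le R$ an asymptotic equality over every star-shaped set, including sparse vectors and low-rank matrices.

## 2 Main Results and Discussion

The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. We write $\|\cdot\|$ for the Euclidean norm and $\|Y\|_{L_p}=(\mathbb E|Y|^p)^{1/p}$. Prediction risks are not divided by $n$, so $R\le n$ when $A=M$.

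The first result covers both estimation and prediction.

**Theorem 2.** *Let $\Theta$ be convex, and let $M$ and $A$ be arbitrary. For $0<p<1$,*
$$c_pD_p\le H\le C_pD_p,$$
*where the positive constants depend only on $p$, and $c_p\gtrsim(1-p)^2$ for $p\ge1/2$. If $0<R<\infty$, then*
$$H\lesssim D_1\lesssim H\log^2(eR/H). \tag{3}$$
*There are prediction problems over $\ell_1$ balls with $D_1/H\gtrsim\log^2(eR/H)\to\infty$. In particular, $D_p/H$ is unbounded for every $p\ge1$.*

At $p=2$ the loss is polynomial.

**Theorem 3.** *Let $\Theta$ be convex and $A=M$. If $R\le1$, then $H\asymp R$. If $R\ge1$, then*
$$H\gtrsim\max\left(\sqrt R,\ \frac{R^{3/2}}{\sqrt n\,\log^4(en)}\right). \tag{4}$$
*Conversely, for all $1\le m\le n$ there is a convex prediction problem with $n$ observations for which $R\asymp m$ and $H\lesssim\max(\sqrt m,\,m^{3/2}/\sqrt n)$. Hence*
$$n^{1/4}\lesssim\sup_{d,\,M,\,\Theta\text{ convex}}\frac RH\lesssim n^{1/4}\log^2(en).$$

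Replacing $M$ by $UM$, with $U$ orthogonal, preserves both $M^\top M$ and $R$. Yet a typical $U$ removes the gap. Call $\Theta$ *star-shaped* if $\lambda\Theta\subseteq\Theta$ for $0\le\lambda\le1$. After translation, this includes every convex set.

**Theorem 4.** *There is a universal function $\alpha$, with $\alpha(x)\to0$ as $x\to\infty$, for which the following holds. Let $\Theta$ be star-shaped, let $M$ have prediction risk $R$, and let $U$ be Haar distributed on $O(n)$. There is a prior on $\Theta$, not depending on $U$, such that*
$$\mathbb E_U\sum_{i=1}^nN\big((UM\theta)_i\,\big|\,UM\theta+Z\big)\ge(1-\alpha(R))R.$$
*Since the sum never exceeds $R$, the design $UM$ satisfies $(1-\sqrt{\alpha(R)})R\le H\le R$ with probability at least $1-\sqrt{\alpha(R)}$.*

These theorems concern Gaussian noise. We do not settle their extension to other generalized linear models (see, however, Remark 9), the exact logarithmic factor in Theorem 3, or the worst ratio $R/H$ for estimation.

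### 2.1 Related Work

The closest result is the following, stated in our normalization. Let $\Lambda_Q$ denote the vector of eigenvalues of $Q^\top Q$.

**Theorem 5** (Lee and Courtade [1, Theorem 5]). *For prediction over $k$-sparse vectors,*
$$H\gtrsim\max_Q\|\Lambda_Q\|_1^2/\|\Lambda_Q\|_2^2,$$
*where $Q$ ranges over submatrices formed by at most $k$ columns of $M$.*

The same paper treats generalized linear models, and [2] treats estimation over a Euclidean ball. Both use the Bayesian Cramér–Rao bounds of [3] with particular log-concave priors. We know of no earlier general reverse comparison between entropic and $L_p$ risks.

The $L_2$ risk is much better understood. Donoho, Liu and MacGibbon [4] bound it through rectangular subproblems, and Javanmard and Zhang [5] through volumes. Neykov [6] characterizes it over convex sets by local packing numbers. A packing gives a discrete prior, whose entropy powers vanish, so that characterization does not by itself bound $H$ from below.

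Table 1: Orders of prediction risks. Row (c) is in the regime of Corollary 6. Rows (c) and (e) hold with high probability.

| Case | $R$ | $H$ | Bound on $H$ in [1] |
|---|---|---|---|
| (a) $\Theta=\mathbb R^d$ | $\operatorname{rank}M$ | $\operatorname{rank}M$ | $\lVert\Lambda_M\rVert_1^2/\lVert\Lambda_M\rVert_2^2$ |
| (b) $k$-sparse, $M=I$ | $k\log(ed/k)$ | $k$ | $k$ |
| (c) $k$-sparse, Gaussian $M$ | $k\log(ed/k)$ | $k\log(ed/k)$ | $k$ |
| (d) Section 4.1 with $m=\sqrt n$ | $\sqrt n$ | $n^{1/4}$ | none |
| (e) Case (d), randomly rotated | $\sqrt n$ | $\sqrt n$ | none |

Table 1 illustrates two points.

- **The spectrum does not determine entropic risk.** Cases (d) and (e) have the same $\Theta$ and $M^\top M$, but their entropic risks differ polynomially.
- **The missing logarithm has two different causes.** In (b), no prior can recover it. In (c), a better prior does.

Several of our tools come from elsewhere. The weights in Section 3.2 have the Poisson–Dirichlet law of [7], and stable averaging with $p<1$ is familiar from Nikishin–Maurey factorization [8]. The Gaussian behavior of typical projections goes back to Sudakov and to Diaconis and Freedman [9]. Reeves [10] proves entropic versions for noisy projections, and we use a two-copy computation like his. Reverse hypercontractivity was developed as a route to strong converses by Liu, van Handel and Verdú [11]. The additional work in Theorem 4 is to construct, on any star-shaped set, a prior whose posterior has the geometry these arguments need, and to remove the added noise.

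### 2.2 Application to Gaussian Designs

**Corollary 6.** *Let $M$ have i.i.d. standard Gaussian entries and let $A=M$. Along any sequence of star-shaped problems with $R\to\infty$ in probability, $H/R\to1$ in probability. In particular, for $k$-sparse vectors with $d\to\infty$, $k\le d/4$ and $k\log(ed/k)\le cn$, where $c>0$ is a small universal constant,*
$$H=(1-o_P(1))R\asymp k\log(ed/k).$$

*Proof.* Since $UM$ and $M$ have the same law, we may apply Theorem 4 conditionally on $M$. The order of $R$, which holds with probability tending to one, is known [12]; see [1, (10)]. □

For comparison, take $M=I_n$. A coordinate can have positive entropy power only if it is almost surely nonzero, and a $k$-sparse vector has at most $k$ such coordinates. Each contributes at most one, and wide Gaussian priors approach this value. Thus $H=k$. On the other hand, $R\sim2k\log(n/k)$ as $k\to\infty$ with $k/n\to0$ [13, Chapter 8]. By Theorem 4, a random rotation multiplies $H$ by $(2+o_P(1))\log(n/k)$.

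## 3 Proofs of Main Theorems

The two constructions that establish sharpness are in the appendix.

### 3.1 Preliminaries

We use the following minimax theorem [13, Appendix A]. In a dominated model with a compact metric action space and a nonnegative lower semicontinuous loss, the minimax risk over randomized rules equals the supremum of the Bayes risks of finitely supported priors. By compactifying the action space in (2), we may therefore compute $D_p$, for $p\le2$, with such priors.

For prediction, write $\eta=M\theta$ and $T=M\Theta$. When $\Theta$ is compact, every prior on $T$ lifts to $\Theta$. We often use the bound $I(\eta;X)\le\frac12\mathbb E\|\eta-v\|^2$, valid for any fixed $v$.

**Lemma 7.** *Let $T$ be convex and $2\le k\le r^2$. Suppose that at least $e^k$ points of $T$ lie within distance $r$ of some $v_*\in T$, and that their restrictions to $S\subseteq[n]$ are $\Delta$-separated in $\ell_1$. Then $D_1\gtrsim k\Delta^2/(r^2|S|)$.*

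*Proof.* Contract the points toward $v_*$ by the factor $\sqrt k/r$ and take the uniform prior. Then $I(\eta;X)\le k/2$, so by Fano's inequality every decoder errs with probability at least $1/8$. Hence $\sum_{i\in S}\mathbb E|\eta_i-u_i(X)|\gtrsim\sqrt k\Delta/r$ for every $u$. Now apply Cauchy–Schwarz. □

**Lemma 8.** *Let $\eta=v+BW$, where $B\in\mathbb R^{n\times J}$ has rank $J$ and $W$ has finite second moment. For any observation $X$ with $h(W|X)$ finite,*
$$\sum_iN(\eta_i|X)\ge\frac J{2\pi e}\det(B^\top B)^{1/J}e^{2h(W|X)/J}.$$

*Proof.* Factor $B=QC$, where $Q$ has $J$ orthonormal columns. Write the nonzero rows of $Q$ as $\sqrt{\ell_i}\,u_i^\top$ with $\|u_i\|=1$. Then $\sum\ell_iu_iu_i^\top=I_J$ and $\sum\ell_i=J$. For such a decomposition of the identity, the entropy form of the geometric Brascamp–Lieb inequality [14] states that $h(Y)\le\sum\ell_ih(u_i^\top Y)$. Apply it to $Y=CW$ conditionally on $X$. Since $N(\eta_i|X)=\ell_iN(u_i^\top Y|X)$, Jensen's inequality with weights $\ell_i/J$ finishes the proof. □

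**Remark 9.** Lemma 8 also applies to the generalized linear models of [1], which have Fisher information at most $L/s(\sigma)$ per observation. Let $\Theta=\mathbb R^d$, let the columns of $B$ be an orthonormal basis of the range of $M$, and let $W\sim\mathcal N(0,\beta^2I_J)$. Efroimovich's inequality (see [3]) gives $e^{2h(W|X)/J}/(2\pi e)\ge(\beta^{-2}+L/s(\sigma))^{-1}$. Letting $\beta\to\infty$ yields
$$H\ge\frac{s(\sigma)}L\operatorname{rank}M .$$
This is an equality in model (1), and it strengthens the entropic bound in [1, Theorem 3].

### 3.2 Proof of the Inequalities in Theorem 2

Fix a finitely supported prior $\mu$. Let $\theta'$ be a conditionally independent copy of $\theta$ given $X$, and let $\gamma$ be Euler's constant.

**Lemma 10.** *For $0<p<1$, there is a prior on the convex hull of the support of $\mu$ whose parameter $\tilde\theta$ and observation $\tilde X$ satisfy, for every $a\in\mathbb R^d$,*
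$$e^{h(a^\top\tilde\theta|\tilde X)}\ge\kappa_p\|a^\top(\theta-\theta')\|_{L_p},\qquad \kappa_p=\frac{\pi\cos(\pi p/2)^{1/p}}{e^{\gamma(1/p-1)}\Gamma(1+1/p)}.$$

*Proof.* Let $(w_j)$ be the points of a Poisson process on $(0,\infty)$ with intensity $\nu(dw)=pw^{-1-p}dw/\Gamma(1-p)$. Recall that
$$\int(1-e^{-\lambda w})\,\nu(dw)=\lambda^p\qquad(\operatorname{Re}\lambda\ge0). \tag{5}$$
The sum $S=\sum w_j$ is finite because $p<1$, and $\mathbb Ee^{-\lambda S}=e^{-\lambda^p}$. If $\mathcal E$ is an independent standard exponential variable, it follows that $\mathcal E/S$ has the law of $\mathcal E^{1/p}$. Hence $\mathbb E\log S=\gamma(1/p-1)$.

Independently, take i.i.d. copies $(\theta_j,\theta_j',X_j)$ of $(\theta,\theta',X)$ and a standard Gaussian vector $Z_0$. Set
$$\tilde\theta=\sum_j\frac{w_j}S\theta_j,\qquad \tilde X=\sum_j\frac{w_j}SX_j+\Big(1-\sum_j\frac{w_j^2}{S^2}\Big)^{1/2}Z_0 .$$
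Given all the $w_j$ and $\theta_j$, we have $\tilde X\sim\mathcal N(M\tilde\theta,I_n)$. Thus $(\tilde\theta,\tilde X)$ follows model (1).

Let $\mathcal G$ be the $\sigma$-field generated by $Z_0$ and all the $w_j$ and $X_j$. It determines $\tilde X$. Put $\xi=a^\top(\theta-\theta')$, which we may assume is not almost surely zero. Let $\varphi$ be the conditional characteristic function of $V=\sum w_ja^\top\theta_j$ given $\mathcal G$.

Given $\mathcal G$, the sum $\sum w_ja^\top\theta_j'$ is an independent copy of $V$. Campbell's formula, (5) and the symmetry of $\xi$ therefore give
$$\mathbb E|\varphi(t)|^2=\mathbb E\exp\Big(it\sum_jw_ja^\top(\theta_j-\theta_j')\Big)=\exp\big(-|t|^p\cos(\pi p/2)\,\mathbb E|\xi|^p\big).$$
By Plancherel's theorem, $V$ almost surely has a conditional density $f$, and
$$\mathbb E\int f^2=\frac{\Gamma(1+1/p)}{\pi\cos(\pi p/2)^{1/p}\|\xi\|_{L_p}}.$$
Finally, $h(f)\ge-\log\int f^2$, so Jensen's inequality yields
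$$h(a^\top\tilde\theta|\tilde X)\ge h(V/S\,|\,\mathcal G)\ge-\log\mathbb E\int f^2-\mathbb E\log S.\qquad\square$$

Now put $\xi_i=a_i^\top(\theta-\theta')$. Since $\Theta$ is convex, Lemma 10 gives
$$\frac{\kappa_p^2}{2\pi e}\sum_i\|\xi_i\|_{L_p}^2\le H. \tag{6}$$
As $a_i^\top\theta'$ is a randomized estimator of $a_i^\top\theta$, the Bayes $L_p$ error is at most $\|\xi_i\|_{L_p}$. Taking the supremum over $\mu$ proves $c_pD_p\le H$ with $c_p=\kappa_p^2/(2\pi e)$. On $[1/2,1)$ we have $\kappa_p\asymp1-p$. The upper bounds on $H$ are in Lemma 1.

For (3), take $p\in[1/2,1)$ and $\beta=2(1-p)/(2-p)$. Hölder's inequality gives $\|\xi_i\|_{L_1}\le\|\xi_i\|_{L_p}^{1-\beta}\|\xi_i\|_{L_2}^\beta$. Also $\sum\|\xi_i\|_{L_2}^2\le2R$, since this sum is twice a Bayes risk. By (6) and Hölder's inequality again,
$$D_1\lesssim(1-p)^{-2}H\,(R/H)^{2(1-p)}.$$
Choosing $1-p=1/(2\log(eR/H))$ proves (3). □

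### 3.3 Proof of the Lower Bounds in Theorem 3

By the minimax theorem, we may replace $\Theta$ by a polytope inside it while retaining half of $R$. Since $R\le\operatorname{diam}(T)^2$, the set $T$ contains a segment of length $\min(1,\sqrt R)$. The uniform prior on this segment has $I(\eta;X)\le1/24$, so Lemma 8 gives $H\gtrsim\min(1,R)$. We may therefore assume that $R$ exceeds a large constant.

By [6, Theorem 2.11 and Lemma 2.8], there are $r\asymp\sqrt R$, a point $v_*\in T$ and a set $\mathcal V\subset T$ such that
$$|\mathcal V|\ge e^{r^2},\qquad\|v-v_*\|\le r,\qquad\|v-v'\|\ge r/c_0\quad(v\ne v'\in\mathcal V),$$
where $c_0$ is universal.

**The first term in (4).** Let $J=\lceil r\rceil$. An affine subspace of dimension less than $J$ has at most $(1+4c_0)^J<e^{r^2}$ points of $\mathcal V$ within distance $r/(4c_0)$. Indeed, their projections onto it are $r/(2c_0)$-separated and lie in a ball of radius $r$.

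We can thus choose $v_0,\dots,v_J\in\mathcal V$ so that each $v_j$ with $j\ge1$ is at distance at least $r/(4c_0)$ from the affine span of its predecessors. Let $B$ have columns $(v_j-v_0)/J$. They have norm at most $2$, and Gram–Schmidt gives $\det(B^\top B)^{1/J}\gtrsim1$.

For $W$ uniform on $[0,1]^J$, the vector $v_0+BW$ lies in $T$, and $h(W|X)=-I(W;X)\ge-J/6$. Lemma 8 gives $H\gtrsim J\asymp\sqrt R$.

**The second term in (4).** Put $\ell=\log(en)$. We may assume that $r/\ell$ exceeds a large constant, since otherwise the first term suffices. Define $t$ by $t^2=r\ell^2/\sqrt n$. Then $t\le r$ and $\log(2nr/t)\lesssim\ell$. Let $\mathcal W$ be a maximal subset of $\mathcal V$ that is $t$-separated in $\ell_\infty$.

Suppose first that $|\mathcal W|\le e^{r^2/2}$. Then some $\ell_\infty$ ball of radius $t$ contains at least $e^{r^2/2}$ points of $\mathcal V$. Because $\|x\|^2\le\|x\|_1\|x\|_\infty$, these points are $r^2/(2c_0^2t)$-separated in $\ell_1$. Lemma 7 gives
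$$D_1\gtrsim\frac{r^4}{t^2n}=\frac{r^3}{\sqrt n\,\ell^2}.$$

Suppose instead that $|\mathcal W|>e^{r^2/2}$. We use the shattering bound of Alon, Ben-David, Cesa-Bianchi and Haussler [15] in the following form. If $\mathcal W\subset v_*+[-r,r]^n$ is $t$-separated in $\ell_\infty$ and $t\le r$, there are a set $S\subseteq[n]$ with
$$|S|\gtrsim\log|\mathcal W|/\log^2(2nr/t)$$
and levels $(y_i)_{i\in S}$ such that, for each $\varsigma\in\{\pm1\}^S$, some $v\in\mathcal W$ has $\varsigma_i(v_i-y_i)\gtrsim t$ for all $i\in S$.

Shrink $S$ so that $|S|\asymp r^2/\ell^2$ and $|S|\le r^2$. The Varshamov–Gilbert bound supplies $2^{|S|/8}$ sign patterns at mutual Hamming distance at least $|S|/8$. Lemma 7, with $k\asymp|S|$ and $\Delta\asymp t|S|$, gives
$$D_1\gtrsim\frac{t^2|S|^2}{r^2}\asymp\frac{r^3}{\sqrt n\,\ell^2}.$$

In both cases, $H\gtrsim1$ and $R\le n$, so (3) gives $H\gtrsim D_1/\ell^2$. This proves (4). □

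### 3.4 Proof of Theorem 4

We first find a prior under which no estimator is likely to do appreciably better than the minimax error.

**Lemma 11.** *Let $T$ be compact and star-shaped with minimax risk $R$, and let $0<\epsilon<1/2$. There is a finitely supported prior under which every randomized estimator satisfies*
$$\mathbb P\big(\|\hat\eta-\eta\|\le(1-2\epsilon)\sqrt R\big)\le2e^{-\epsilon^3R/4}.$$

*Proof.* Put $\rho=(1-2\epsilon)\sqrt R$. By projection, estimators may be confined to a ball containing $T$. Suppose $\hat\eta$ is within $\rho$ of the truth with probability at least $\delta>0$ at every point of $T$. By the minimax theorem, it suffices to show that $\delta\le e^{-\epsilon^3R/4}$.

Let $\tau=\sqrt{1-\epsilon}$, and let $Z',Z''$ be fresh standard Gaussian vectors. For fixed $\eta$, the observations
$$X'=\tau X+\sqrt\epsilon Z'\sim\mathcal N(\tau\eta,I),\qquad X''=X-\tau Z'/\sqrt\epsilon\sim\mathcal N(\eta,I/\epsilon)$$
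are independent. Let $Q$ be the conditional law of $\hat\eta(\tau X'+\sqrt\epsilon Z'')/\tau^2$ given $X'$. It can be computed without knowing $\eta$.

Define $f(z)=\mathbb P(\|\hat\eta(\tau^2\eta+z)-\tau^2\eta\|\le\rho)$. Since $\tau^2\eta\in T$, we have $\mathbb Ef(Z)\ge\delta$. If $\mathcal B$ is the ball of radius $\rho/\tau^2$ about $\eta$, then
$$Q(\mathcal B)=P_\tau f(X'-\tau\eta),\qquad P_\tau f(z):=\mathbb Ef(\tau z+\sqrt{1-\tau^2}Z'').$$
Borell's reverse hypercontractive inequality [16], with exponents $0$ and $1-\tau^2=\epsilon$, states that $\mathbb E\log P_\tau f(Z)\ge\epsilon^{-1}\log\mathbb E[f(Z)^\epsilon]$. As $0\le f\le1$, we obtain
$$\mathbb E\log(1/Q(\mathcal B))\le\epsilon^{-1}\log(1/\delta).$$

Now apply exponential weighting to $X''$ with the compactly supported prior $Q$. By [17, Theorem 1], the resulting estimator has conditional risk at most
$$\int\|v-\eta\|^2\,dP(v)+4\epsilon^{-1}\mathrm{KL}(P\|Q)$$
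for every probability measure $P$. Taking $P=Q(\cdot\,|\mathcal B)$ and averaging over $X'$ bounds its risk uniformly in $\eta$. Therefore
$$R\le\rho^2/\tau^4+4\epsilon^{-2}\log(1/\delta)\le(1-\epsilon)R+4\epsilon^{-2}\log(1/\delta),$$
which is the required bound on $\delta$. □

To prove Theorem 4, it suffices to obtain the lower bound $(1-o(1))R$ along an arbitrary sequence of problems with $R\to\infty$. By the minimax theorem, we may take $\Theta$ to be a finite union of segments from the origin. Set $\epsilon=R^{-1/4}$ and $\delta=2e^{-R^{1/4}/4}$.

**Step 1: the prior.** Draw $\eta_0$ from the prior of Lemma 11, conditioned on $\|\eta_0\|>(1-2\epsilon)\sqrt R$. This event has probability at least $1-\delta$, by the lemma with $\hat\eta=0$. Independently, let $V$ have density $(2/\epsilon)\sin^2(\pi(1-v)/\epsilon)$ on $[1-\epsilon,1]$. Its Fisher information is $4\pi^2/\epsilon^2$. Our prior is the law of $\eta=V\eta_0$.

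We can generate $X=\eta+Z$ from $X_0=\eta_0+Z_0$ as $VX_0+\sqrt{1-V^2}Z'$. For any randomized estimator $\hat\eta(X)$, the vector $\hat\eta(X)/V$ is then a randomized estimator of $\eta_0$ based on $X_0$. Hence
$$\mathbb P\big(\|\hat\eta-\eta\|\le(1-3\epsilon)\sqrt R\big)\le2\delta. \tag{7}$$

**Step 2: a single random direction.** For known $U$, observing $U\eta+Z$ is equivalent to observing $X$. Each row of $U$ has the law of $g/\|g\|$, where $g\sim\mathcal N(0,I_n)$ is independent of everything else. By Jensen's inequality and $\mathbb E\log\|g\|^2\le\log n$, the expectation in Theorem 4 is at least $N(g^\top\eta\,|\,X,g)$.

**Step 3: a little noise changes little.** Let $W\sim\mathcal N(0,1)$ be independent. We claim that
$$h(g^\top\eta+\epsilon W|X,g)-h(g^\top\eta|X,g)\lesssim\epsilon. \tag{8}$$
The left side equals $I(W;g^\top\eta+\epsilon W|X,g)$. Conditioning also on $\eta_0$ can only increase it, because $W$ is independent of $(X,g,\eta_0)$.

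Write $g^\top\eta=GY$, where $Y=V\|\eta_0\|$ and $G=g^\top\eta_0/\|\eta_0\|$. The variable $G$ is standard Gaussian and independent of $(X,\eta_0,V)$. Let $\mathcal J$ be the Fisher information of the conditional density of $Y$ given $(X,\eta_0)$. The posterior score is the sum of the prior and likelihood scores, which are uncorrelated. Thus
$$\mathbb E\mathcal J=1+\mathbb E\frac{4\pi^2}{\epsilon^2\|\eta_0\|^2}=1+o(1).$$

By de Bruijn's identity and Stam's inequality, adding $\mathcal N(0,b^2)$ noise to a variable with Fisher information $\mathcal J$ raises its entropy by at most $\frac12\log(1+b^2\mathcal J)$. Since $\int_{\mathbb R}\log(1+b^2/x^2)\,dx=2\pi|b|$, the left side of (8) is at most
$$\tfrac12\mathbb E\log(1+\epsilon^2\mathcal J/G^2)\lesssim\epsilon\,\mathbb E\sqrt{\mathcal J}\lesssim\epsilon .$$

**Step 4: posterior geometry.** Put $\zeta=(\eta-\mathbb E[\eta|X])/\sqrt R$, and let $\zeta'$ be a conditionally independent copy given $X$. A Bayes risk is at most the minimax risk, so $\mathbb E\|\zeta\|^2\le1$. For fixed $\beta\ge0$, apply (7) to the randomized estimator $\mathbb E[\eta|X]+\beta\sqrt R\,\zeta'$. This gives
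$$\mathbb P(\|\zeta-\beta\zeta'\|\le1-3\epsilon)\le2\delta. \tag{9}$$

The case $\beta=0$, together with the second moment bound, shows that $\|\zeta\|\to1$ in probability. Expanding the square in (9) then gives $\langle\zeta,\zeta'\rangle\le\beta/2+o_P(1)$ for every $\beta>0$. Hence $\|\zeta-\zeta'\|^2\ge2-o_P(1)$.

Let $s=\epsilon/\sqrt R$. The case $\beta=1$ shows that $\mathbb P(\|\zeta-\zeta'\|\le1/2)\le2\delta=o(s)$. Together, these facts imply
$$\limsup\,\mathbb E(\|\zeta-\zeta'\|^2+2s^2)^{-1/2}\le2^{-1/2}. \tag{10}$$

**Step 5: the projection is nearly Gaussian.** Let $f$ be the conditional density of $g^\top\zeta+sW$ given $(X,g)$, and let $\phi$ be the standard Gaussian density. Expanding the square and integrating over $g$ gives
$$\sqrt{2\pi}\,\mathbb E\|f-\phi\|_2^2=\mathbb E(\|\zeta-\zeta'\|^2+2s^2)^{-1/2}-2\,\mathbb E(\|\zeta\|^2+s^2+1)^{-1/2}+2^{-1/2}.$$
This tends to zero, by (10) and bounded convergence.

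For $\kappa>0$, we have $\log\frac f{\phi+\kappa}\le|f-\phi|/\kappa$ and $\log(1+\phi/\kappa)\le\phi/\kappa$. Since $\int(f-\phi)=0$, it follows that
$$\int f\log f\le\int\phi\log(\phi+\kappa)+\kappa^{-1}(\|f\|_2+\|\phi\|_2)\|f-\phi\|_2 .$$
Take expectations, let $R\to\infty$, and then let $\kappa\to0$. We obtain
$$h(g^\top\zeta+sW|X,g)\ge\tfrac12\log(2\pi e)-o(1).$$
Rescaling by $\sqrt R$ and using (8) gives $N(g^\top\eta|X,g)\ge(1-o(1))R$. By Step 2, the theorem follows. □

## Broader Impact

This work is theoretical. It indicates when an entropic lower bound can certify that an estimator is optimal, and when no choice of prior will allow it to do so.

## 4 Appendix

In both constructions, $A=M$ and $\Theta$ is the unit $\ell_1$ ball.

### 4.1 Sharpness in Theorem 3

We build an incoherent binary design from a code, as in DeVore [18]. Let $q$ be the largest multiple of $4$ not exceeding $\min(\sqrt m,\sqrt{n/(6m)})$. If $q=0$, the claimed bound on $H$ has order $m$, and we may instead take $T$ to be a subspace of dimension $\lfloor m\rfloor$.

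Otherwise put $s=\lfloor n/q\rfloor$, so that $s/(3q)\ge m$. By Chernoff's bound, a uniform word in $[q]^s$ agrees with a given word in more than $2s/q$ places with probability at most $e^{-s/(3q)}$. Greedy selection therefore yields $d\ge e^m$ words with pairwise agreement at most $2s/q$.

Let the column $v_j$ of $M$ be $\sqrt{m/s}$ times the indicator of the graph of the $j$th word in $[s]\times[q]$, padded with zeros. Then
$$v_j\ge0,\qquad\|v_j\|^2=m,\qquad\langle v_j,v_l\rangle\le2m/q\quad(j\ne l).$$
The columns are $\sqrt m$-separated, and the uniform prior on them has $I(\eta;X)\le m/2$. Fano's inequality gives $R\gtrsim m$, while the zero estimator gives $R\le m$.

To bound $D_1$ using (2), fix $w\ge0$ with $\|w\|=1$. Select the $J=q/4$ columns with the largest values of $\langle w,v_j\rangle$, and let $P$ project onto their span. By Gershgorin's theorem, their Gram matrix has spectrum in $[m/2,3m/2]$. Every unselected column therefore satisfies
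$$\langle w,v_l\rangle^2\le\frac{3m}{2J}=\frac{6m}q,\qquad\|Pv_l\|^2\le\frac{J(2m/q)^2}{m/2}=\frac{2m}q .$$
Since $v_l\ge0$, we get $\sum_iw_i|(v_l-Pv_l)_i|\le4\sqrt{m/q}$. For selected columns this sum is zero. By convexity, whenever $\|\theta\|_1\le1$,
$$\mathbb E\sum_iw_i|(M\theta-PX)_i|\le4\sqrt{m/q}+\mathbb E\|PZ\|\le4\sqrt{m/q}+\sqrt J.$$
As $q\le\sqrt m$, we conclude that $H\lesssim D_1\lesssim m/q\asymp\max(\sqrt m,m^{3/2}/\sqrt n)$.

Taking $m=\sqrt n$ gives $R/H\gtrsim n^{1/4}$. In the other direction, (4) gives
$$R/H\lesssim\min\big(\sqrt R,\ \sqrt{n/R}\,\log^4(en)\big)\le n^{1/4}\log^2(en).\qquad\square$$

### 4.2 Sharpness in Theorem 2

Fix an integer $K\ge2$ and let $d=\lceil e^{2K^3}\rceil$. Index the $n=(2K)^d$ rows by $\omega\in\{\pm1,\dots,\pm K\}^d$. Set
$$\chi_j(\omega)=K/\omega_j,\qquad M_{\omega j}=K\chi_j(\omega)/\sqrt n .$$
For uniform $\omega$, the $\chi_j$ are independent and symmetric, with
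$$|\chi_j|\le K,\qquad\mathbb E\chi_j^2\le2K,\qquad\mathbb E|\chi_j|\ge\log K,\qquad\mathbb P(|\chi_j|>t)\le1/t.$$
The columns of $M$ are thus orthogonal, have squared norm at most $2K^3$, and are $K\sqrt n\log K$-separated in $\ell_1$. Lemma 7 with $k=r^2=2K^3$ gives
$$D_1\gtrsim K^2\log^2K.$$

We now show that $D_{1/2}\lesssim K^2$. The tail bound implies $\mathbb E[\chi_j^2;\,|\chi_j|\le t]\le2t$. Truncating each $c_j\chi_j$ at level $t$ and applying Chebyshev's inequality gives
$$\mathbb P\Big(\Big|\sum_jc_j\chi_j\Big|>t\Big)\le3/t\qquad\text{whenever }\|c\|_1\le1. \tag{11}$$

Fix any prior, and let $S=\{j:\mathbb E|\theta_j|>K^{-2}\}$, so that $|S|\le K^2$. Define
$$F(\omega)=\mathbb E_\theta\Big(1+\Big|\sum_{j\notin S}\theta_j\chi_j(\omega)\Big|\Big)^{1/2}.$$
By (11), $\mathbb E_\omega F\lesssim1$. The function $F$ depends only on the coordinates outside $S$, and changing such an $\omega_j$ changes $F$ by at most $K\,\mathbb E|\theta_j|$. The squares of these bounds sum to at most one, so McDiarmid's inequality gives $\mathbb E_\omega F^4\lesssim1$.

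Let $P$ project onto the span of the columns indexed by $S$. By orthogonality,
$$(M\theta-PX)_\omega=\frac K{\sqrt n}\sum_{j\notin S}\theta_j\chi_j(\omega)-(PZ)_\omega .$$
Consequently,
$$\sum_\omega\big(\mathbb E|(M\theta-PX)_\omega|^{1/2}\big)^4\lesssim K^2\,\mathbb E_\omega F^4+\operatorname{Tr}P\lesssim K^2.$$
Hence $H\lesssim D_{1/2}\lesssim K^2$, and $R/H\ge D_1/H\gtrsim\log^2K$. Finally, $R\le2K^3$, and $H\gtrsim1$ by Theorem 3, so $\log(eR/H)\lesssim\log K$. Letting $K\to\infty$ completes the proof. □
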